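# LARGE DEVIATIONS WITH STATE-DEPENDENT NOISE ON A GRAPH: A REVERSIBILITY CRITERION AND THE CASE OF QUEUEING NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study small-step recursions with bounded Lipschitz updates, driven by a state-dependent, uniformly elliptic Markov chain on a countable graph. For undirected graphs and updates that depend on the noise state, or symmetrically on the edge, we prove the large deviation principle with the averaged action under one further condition. The frozen chains must be reversible with respect to a common probability measure, up to subexponential factors along quasi-geodesics. No recurrence is assumed. If one frozen chain is geometrically ergodic, the condition is necessary: when it fails, some recursion of this class, with two auxiliary coordinates, satisfies no large deviation principle at all. For queueing networks with piecewise homogeneous rates and updates, we prove the principle under a communication condition, without reversibility. The rate function is then an infimum over fluid queue-length paths, and it can differ from the averaged action for a single stable queue.

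**Key words.** stochastic approximation, large deviations, averaging, queueing networks, reversibility, loop erasure

**AMS subject classifications.** 60F10, 60J10, 60K25, 62L20

## 1. Introduction

An algorithm that tunes a system while the system is running has the form

$$\theta_{k+1}=\theta_k+\gamma_kF(\theta_k,\eta_{k+1}),$$

where the transition law of the noise $\eta_k$ depends on the current estimate. Because the estimate moves slowly, one expects the noise to behave locally like the "fixed $x$" chain obtained by freezing it [13]. For large deviations this predicts a rate function $\int L(\phi,\dot\phi)\,dt$, with $L$ computed from the fixed $x$ chains alone. We call this functional the *averaged action*.

Boué, Hernández-Hernández, and Ellis [3] prove the prediction when the transition densities are bounded above and below. For noncompact noise they add a Lyapunov condition of Donsker–Varadhan type, and they leave to later work the ergodicity properties needed for more general processes. Queueing is one of their motivations. Yet a queue with an unlimited buffer and bounded, nondegenerate increments satisfies neither condition.

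We show that, for noise moving on an undirected graph, the deciding property is a form of reversibility rather than of ergodicity. In $n$ steps the noise can travel a distance of order $n$ at exponential cost. It can go out under one value of the parameter and come back under another, and this round trip may be cheaper than anything a fixed $x$ chain can do. Theorem 2.1 gives the condition that rules this out. Theorem 2.2 finds the correct rate function for queueing networks, where such trips do occur.

**The model.** Let $\mathcal S$ be a countable set. Let $\mathcal E\subset\mathcal S\times\mathcal S$ be a set of directed edges, loops allowed, along which every state can be reached from every other. For $x\in\mathbb R^d$, let $p^x$ be a stochastic matrix whose positive entries are exactly those indexed by $\mathcal E$. Fix $o\in\mathcal S$, set $X^n_0=x$ and $Z^n_0=o$, and let

$$P\{Z^n_{j+1}=z'\mid (X^n_i,Z^n_i),\,i\le j\}=p^{X^n_j}(Z^n_j,z'),\qquad X^n_{j+1}=X^n_j+\frac1n\,b(X^n_j,Z^n_j,Z^n_{j+1}).$$

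We write $X^n$ for the piecewise linear path on $[0,1]$ with $X^n(j/n)=X^n_j$. All large deviation principles are at speed $n$ and in the uniform topology.

*Hypothesis* H.1.

(a) The update $b:\mathbb R^d\times\mathcal E\to\mathbb R^d$ is bounded, and is Lipschitz in $x$ with a constant $K$ independent of the edge.

(b) For each compact $\Delta\subset\mathbb R^d$ there are $a>0$ and a modulus of continuity $w$ such that, for $x,y\in\Delta$ and $(z,z')\in\mathcal E$,

$$p^x(z,z')\ge a,\qquad |\log p^x(z,z')-\log p^y(z,z')|\le w(\|x-y\|).$$

In particular, at most $1/a$ edges leave each state. When $\mathcal S$ is infinite, the Lyapunov condition of [3, section 5] cannot hold. It would provide a nonnegative function that drops by at least $1$ along every edge issuing from outside a finite set, and then only finitely many states could be reached from that set.

The averaged action was obtained by Dupuis [7] under assumptions on a limiting logarithmic moment generating function. Later work treats compact fast variables [11], strongly recurrent diffusions [15], and decreasing steps with uniform exponential moment bounds on the noise [9]. As far as we know, none of these results covers the present model with $\mathcal S$ infinite.

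For a single uncoupled chain, lower bounds need only irreducibility [14], geometric ergodicity does not guarantee a large deviation principle [1, 4], and reversible chains are better behaved [17]. Borkar et al. [2] use a queue to show that moment bounds for stochastic approximation can fail without a Donsker–Varadhan condition.

Several of our tools are borrowed. The local models and the communication condition in Theorem 2.2 come from Dupuis and Ellis [8] and Ignatiouk-Robert [10], who treat networks not coupled to an algorithm. Theorem 2.1 uses Lawler's formula for loop-erased paths [12], an $\ell^2$ estimate in the spirit of Carne [5], and the geometric symmetrization of a matrix [16]. Its main new step, Lemma B.1, modifies any path at small cost so that its loop erasure becomes a quasi-geodesic.

## 2. The main theorems

For a matrix $T$ and a path $\omega$, let $T(\omega)$ be the product of the entries of $T$ along $\omega$. Define

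$$T_{x,\alpha}(z,z')=p^x(z,z')e^{\langle\alpha,b(x,z,z')\rangle},\qquad \Lambda(x,\alpha)=\sup_{N\ge1}\frac1N\log T_{x,\alpha}^N(o,o). \tag{2.1}$$

By H.1, $\Lambda$ is finite and continuous. Let $L(x,\cdot)$ be the Legendre–Fenchel transform of $\Lambda(x,\cdot)$. The averaged action is

$$\bar I_x(\phi)=\int_0^1L(\phi,\dot\phi)\,dt$$

if $\phi$ is absolutely continuous and $\phi(0)=x$, and is $\infty$ otherwise.

Suppose for now that $\mathcal E$ is symmetric. Let $\operatorname{dist}$ be the graph distance, $|z|=\operatorname{dist}(o,z)$, and $B_n=\{z:|z|\le n\}$. A path $\gamma=(\gamma_0,\dots,\gamma_N)$ is a *$\lambda$-quasi-geodesic* if

$$|i-j|\le\lambda\operatorname{dist}(\gamma_i,\gamma_j)\quad\text{for all }i,j.$$

Such a path is self-avoiding. Writing $\gamma^*$ for the reversed path, we put

$$\sigma_x(\gamma)=\log\frac{p^x(\gamma)}{p^x(\gamma^*)}.$$

*Hypothesis* H.2. There is a strictly positive probability measure $\pi$ on $\mathcal S$ such that, for every $x\in\mathbb R^d$ and $\lambda\ge1$,

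$$\sup_\gamma\left|\sigma_x(\gamma)-\log\frac{\pi(\gamma_N)}{\pi(\gamma_0)}\right|=o(n). \tag{2.2}$$

The supremum is over $\lambda$-quasi-geodesics with both endpoints in $B_n$.

We call $b$ *even* if $b(x,z,z')=b_1(x,z')+b_2(x,z,z')$, with $b_1,b_2$ bounded and $b_2$ symmetric in $(z,z')$. The updates of [3] are those with $b_2=0$. By *geometric ergodicity* we mean that the return time to $o$ has an exponential moment.

**Theorem 2.1.** *Assume H.1, and let $\mathcal E$ be symmetric.*

(a) *If H.2 holds and $b$ is even, then $\{X^n\}$ satisfies the large deviation principle with good rate function $\bar I_x$.*

(b) *Suppose that $p^{x_*}$ is geometrically ergodic for some $x_*$ and that H.2 fails. Adjoin to $x$ two coordinates on which $p^x$ does not depend. Then there are an initial point and an even update on $\mathbb R^{d+2}$, satisfying H.1(a), for which $\{X^n\}$ satisfies no large deviation principle. If every $p^x$ is reversible, the update can be chosen with $b_2=0$.*

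For geometrically ergodic noise, H.2 is therefore equivalent to the validity of the averaged action for all even updates, auxiliary coordinates being allowed. It is also equivalent to the mere existence of a large deviation principle for all of them.

*Remarks.*

(1) In part (a), Proposition 3.1 and (2.1) give $\Lambda(x,\alpha)=\lim_N N^{-1}\log(T^N_{x,\alpha}1)(o)$. Thus $\bar I_x$ is the rate function of [3].

(2) Suppose that each $p^x$ is reversible with respect to a probability measure $\pi_x$. Then H.2 says that $\log(\pi_x(z)/\pi_y(z))=o(|z|)$ for all $x,y$. This holds for samplers with a fixed target, however slowly they mix. For a single-server queue it holds only if the load does not depend on $x$.

(3) H.2 does not imply recurrence. Simple random walk on $\mathbb Z^3$ satisfies it with $\pi(z)\propto(1+|z|)^{-4}$.

(4) Evenness cannot be dropped from part (a). For a queue with constant rates and $b=z'-z$, the function $\Lambda$ does not depend on $\alpha$, although $X^n$ can move at finite cost.

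We turn to networks, for which $\mathcal E$ need not be symmetric. Fix an integer $R\ge1$ and finitely many linear forms $l_i$ on $\mathbb R^m$ with integer coefficients, the coordinates among them. The *type* of $z\in\mathbb Z^m$ is the list of the numbers $l_i(z)$, each truncated to $[-R,R]$.

*Hypothesis* H.3.

(a) $\mathcal S\subset\mathbb Z^m$ and all jumps have norm at most $R$. Membership of $z$ in $\mathcal S$, and the values $p^x(z,z+e)$ and $b(x,z,z+e)$, depend on $z$ only through its type.

(b) There is a constant $C$ such that any $z\in\mathcal S$ can be joined to any $z'\in\mathcal S$ by a path of at most $C\|z-z'\|$ steps.

Examples are uniformized open Jackson networks, and shortest-queue systems with a dedicated arrival stream at each queue. No stability is assumed.

For $q\in\mathbb R^m$, let $F_q$ be the subspace on which all forms vanishing at $q$ vanish. Choose an integer vector $q'$ at which the forms have the same signs as at $q$. The *local model* $(\mathcal S_q,p^x_q,b_q)$ assigns to $z$ the data of $z+Nq'$, which are constant for large $N$. There are finitely many local models. Each is invariant under translation by $\mathbb Z^m\cap F_q$ and inherits H.3(b).

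If $\mathcal S_q\ne\emptyset$, fix a base point $z_q\in\mathcal S_q$ depending only on the signs of the forms at $q$, with $z_0=o$. A *cycle* is a path $\omega$ of the local model from $z_q$ to a point of $z_q+F_q$. Let $D(\omega)$ be its displacement and $B^x(\omega)$ the sum of $b_q(x,\cdot,\cdot)$ along it. Define

$$\Lambda_q(x,\alpha,\theta)=\sup_{N\ge1}\frac1N\log\sum_{\text{cycles of length }N}p_q^x(\omega)\,e^{\langle\alpha,B^x(\omega)\rangle+\langle\theta,D(\omega)\rangle}. \tag{2.3}$$

Let $L_q(x,\beta,v)$ be its transform in $(\alpha,\theta)$, and put $L_q=\infty$ if $\mathcal S_q=\emptyset$. Since $\Lambda_q$ is continuous, $L_q$ is lower semicontinuous in $(x,\beta,v)$. Note that $L_0(x,\beta,0)=L(x,\beta)$. Let $Y^n$ be the piecewise linear path with $Y^n(j/n)=Z^n_j/n$.

**Theorem 2.2.** *Under H.1 and H.3, $\{(X^n,Y^n)\}$ satisfies the large deviation principle with good rate function*

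$$J_x(\phi,\psi)=\int_0^1L_{\psi(t)}\big(\phi(t),\dot\phi(t),\dot\psi(t)\big)\,dt$$

*for absolutely continuous paths starting at $(x,0)$, and $J_x=\infty$ otherwise. Consequently $\{X^n\}$ satisfies the principle with rate function*

$$I_x(\phi)=\inf_\psi J_x(\phi,\psi)\le J_x(\phi,0)=\bar I_x(\phi).$$

Section 6 shows that the inequality can be strict.

In both theorems the processes lie in a fixed compact set of Lipschitz paths. By [6, Theorem 4.1.11], it is enough to find matching exponential bounds for the probability of the tube of radius $\delta$ around a given path, as $n\to\infty$ and then $\delta\to0$. Lower semicontinuity of the rate function follows. Sections 3 and 4 prove these bounds, and section 5 proves Theorem 2.1(b).

## 3. Proof of the upper bound

We begin with Theorem 2.1(a). The following estimate says that switching between tilted chains gains nothing.

**Proposition 3.1.** *Assume the hypotheses of Theorem 2.1(a). Fix pairs $(x_i,\alpha_i)$, $i=1,\dots,r$, and let $T_i=T_{x_i,\alpha_i}$. Uniformly over $N_1+\dots+N_r\le n$,*

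$$(T_1^{N_1}\cdots T_r^{N_r}1)(o)\le\exp\Big\{\sum_iN_i\Lambda(x_i,\alpha_i)+o(n)\Big\}.$$

*Proof.* Fix $\varepsilon>0$ and one pair $(x,\alpha)$. Put $T=e^{-\Lambda(x,\alpha)-2\varepsilon}T_{x,\alpha}$. By (2.1) and irreducibility, the matrices

$$G=\sum_{N\ge0}T^N,\qquad G'=\sum_{N\ge0}e^{\varepsilon N}T^N$$

have finite positive entries. The functions $h=G'(\cdot,o)$ and $\nu=G'(o,\cdot)$ satisfy $Th\le e^{-\varepsilon}h$ and $\nu T\le e^{-\varepsilon}\nu$. Hence $Gh\le C_\varepsilon h$ and $\nu G\le C_\varepsilon\nu$, where $C_\varepsilon=(1-e^{-\varepsilon})^{-1}$.

Consider the symmetric matrix $\Gamma(z,z')=\sqrt{G(z,z')G(z',z)}$. The Cauchy–Schwarz inequality gives $\Gamma\sqrt{h\nu}\le C_\varepsilon\sqrt{h\nu}$. By the Schur test, $\Gamma$ has norm at most $C_\varepsilon$ on $\ell^2(\mathcal S)$.

Lemma B.1 provides $\lambda$ such that

$$T^N(z,z')\le e^{\varepsilon N}G_\lambda(z,z'),\qquad G_\lambda(z,z')=\sum_\gamma T(\gamma)F(\gamma)\le G(z,z'). \tag{3.1}$$

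The sum is over $\lambda$-quasi-geodesics from $z$ to $z'$, and $F(\gamma^*)=F(\gamma)$.

Since $b$ is even, $\log(T(\gamma)/T(\gamma^*))$ differs from $\sigma_x(\gamma)$ by a bounded amount. Applying H.2 term by term, we obtain

$$\pi(z)G_\lambda(z,z')\le e^{o(n)}\pi(z')G_\lambda(z',z),\qquad z,z'\in B_n.$$

Multiply by $G_\lambda(z,z')/\pi(z')$, take square roots, and use (3.1). This gives

$$\sqrt{\pi(z)/\pi(z')}\;T_{x,\alpha}^N(z,z')\le e^{N(\Lambda(x,\alpha)+3\varepsilon)+o(n)}\,\Gamma(z,z'). \tag{3.2}$$

Let $M_i$ be the matrix on $B_n$ given by the left side of (3.2) for $T_i^{N_i}$. A path of at most $n$ steps from $o$ stays in $B_n$, so

$$(T_1^{N_1}\cdots T_r^{N_r}1)(o)=\pi(o)^{-1/2}\,(M_1\cdots M_r\sqrt\pi)(o)\le\pi(o)^{-1/2}\prod_i\|M_i\|.$$

Now use (3.2) and let $\varepsilon\to0$. ∎

Let $\phi$ be Lipschitz with $\phi(0)=x$, and let $\alpha(\cdot)$ be a step function. Take a partition $\{t_i\}$ of mesh $\eta$ such that $\alpha=\alpha_i$ on $[t_i,t_{i+1})$.

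On the event $\{\|X^n-\phi\|_\infty<\delta\}$, during the $i$th interval, $X^n$ stays within $\delta+O(\eta)$ of $\phi(t_i)$. By H.1 we may freeze the parameter at $\phi(t_i)$, both in the transition probabilities and in the increments. Chebyshev's inequality and Proposition 3.1 then give

$$\limsup_n\frac1n\log P\{\|X^n-\phi\|_\infty<\delta\}\le-\sum_i\Big[\langle\alpha_i,\phi(t_{i+1})-\phi(t_i)\rangle-(t_{i+1}-t_i)\Lambda(\phi(t_i),\alpha_i)\Big]+\epsilon(\delta,\eta),$$

where $\epsilon(\delta,\eta)$ vanishes as $\delta\to0$ and then $\eta\to0$. In this limit the sum becomes $\int_0^1[\langle\alpha,\dot\phi\rangle-\Lambda(\phi,\alpha)]\,dt$.

The supremum of this integral over step functions is $\bar I_x(\phi)$. Indeed, $L$ is the increasing limit of maxima over finite sets of values of $\alpha$, and a measurable function with finitely many values is a limit in measure of step functions with the same values. This proves the upper bound in Theorem 2.1(a).

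We now prove the upper bound in Theorem 2.2. Fix a Lipschitz path $(\phi,\psi)$ starting at $(x,0)$, and fix $M,\varepsilon>0$. Let $f(t)$ be the minimum of $M$ and the integrand of $J_x$.

For almost every $t$, the derivative $(\beta,v)$ of the path exists and $v\in F_q$, where $q=\psi(t)$. The reason is that the derivative of $l_i\circ\psi$ vanishes almost everywhere on its zero set. Given such a $t$ and $\eta\in(0,1)$, every small $h>0$ satisfies

$$\|(\phi,\psi)(t+h)-(\phi(t),q)-h(\beta,v)\|\le\eta h, \tag{3.3}$$

$$\text{no form with }l_i(q)\ne0\text{ vanishes within distance }2Rh\text{ of }q. \tag{3.4}$$

We claim that, for all small $h$, then small $\delta$, and then large $n$,

$$P\{\text{the path stays in the tube until step }\lfloor n(t+h)\rfloor\mid\text{history up to step }\lfloor nt\rfloor\}\le e^{-nh(f(t)-\varepsilon)} \tag{3.5}$$

for every history lying in the tube.

Take $\delta\le\eta h$. By (3.4), the continuations in question are paths of the local model at $q$. In particular, there are none if $\mathcal S_q$ is empty. They have a common initial state and $O(n^m)$ possible final states, so we may fix the final state as well.

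By (3.3), both states are within $O(\eta hn)$ of $z_q+(\mathbb Z^m\cap F_q)$. Using H.3(b), attach a fixed prefix and a fixed suffix of length $O(\eta hn)$ that connect them to this set, and translate so as to start at $z_q$. We obtain a set $\mathcal A$ of cycles of a common length $N=nh(1+O(\eta))$. On $\mathcal A$, the vector $(B^{\phi(t)},D)/N$ is within $O(\eta+h)$ of $(\beta,v)$. By H.1(b), the probability of the continuations is at most

$$p_q^{\phi(t)}(\mathcal A)\,\exp\{nh[O(\eta)+w(O(h))]\}.$$

The measure $p_q^{\phi(t)}$ conditioned on $\mathcal A$ is a cycle law, in the sense of Appendix A, with cost $-N^{-1}\log p_q^{\phi(t)}(\mathcal A)$. By Lemma A.1 this cost is at least $f(t)-\varepsilon/2$ when $\eta$ and $h$ are small. This proves (3.5).

At a Lebesgue point of $f$, small $h$ also satisfies $\int_t^{t+h}f\le h(f(t)+\varepsilon)$. Vitali's theorem gives finitely many disjoint intervals $[t,t+h]$ with both properties and with total length at least $1-\varepsilon$. By the Markov property, the exponential rate of the tube is at most $-\int_0^1f\,dt+(M+2)\varepsilon$. Let $\varepsilon\to0$ and $M\to\infty$. ∎

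## 4. Proof of the lower bound

We give the argument for Theorem 2.2. For Theorem 2.1(a), take $\psi\equiv0$, let the cycles be the paths from $o$ to $o$, and omit all statements about $Y^n$. The connecting paths below are then empty, so only H.1 is used.

Suppose that $J_x(\phi,\psi)<\infty$, which makes the path Lipschitz. Fix a small $\eta>0$. By Lebesgue's and Vitali's theorems, there are finitely many disjoint intervals $[t_i,t_i+h_i]$, listed in increasing order, with $h_i\le\eta$ and $\sum h_i\ge1-\eta$, that satisfy (3.3), (3.4), and

$$\sum_ih_iL_{q_i}(x_i,\beta_i,v_i)\le J_x(\phi,\psi)+\eta. \tag{4.1}$$

Here $(x_i,q_i)$ and $(\beta_i,v_i)$ are the value and the derivative of the path at $t_i$.

By Lemma A.1, choose a cycle law $Q_i$, of some length $N_i$, with velocity within $\eta$ of $(\beta_i,v_i)$ and cost at most $L_{q_i}(x_i,\beta_i,v_i)+\eta$. Concatenate $\lfloor nh_i/N_i\rfloor$ independent cycles with law $Q_i$. Apply the weak law of large numbers to their increments and to their log-likelihood ratios. For large $n$ it yields a set $\mathcal A_i$ of concatenations on which the average of $(B^{x_i},D)$ per step is within $2\eta$ of $(\beta_i,v_i)$, and

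$$p^{x_i}_{q_i}(\mathcal A_i)\ge\tfrac12\exp\{-nh_i[L_{q_i}(x_i,\beta_i,v_i)+2\eta]\}. \tag{4.2}$$

Translate these paths by a nearest point of $\mathbb Z^m\cap F_{q_i}$ to $nq_i$. By (3.4), for large $n$ they become paths in $\mathcal S$ with the same transition probabilities and increments. They start within $O(1)$ of $nq_i$ and end within $3\eta h_in+O(1)$ of $n\psi(t_i+h_i)$.

Choose one piece from each $\mathcal A_i$. Join $o$ to the first piece, and each piece to the next, by a path given by H.3(b) and determined by its endpoints. The connecting paths have total length $O(\eta n)$. Here and below the implied constants do not depend on $\eta$ or on the intervals. The $i$th piece begins at step $nt_i+O(\eta n)$, and the whole path has $n+O(\eta n)$ steps. We let the recursion run past step $n$ if necessary.

Suppose that the noise follows one of these paths. Let $e_i$ be the distance from $x_i$ of the iterate at the start of the $i$th piece. Let $g_i$ be the length of the following gap between intervals, plus $1/n$ times the length of the following connecting path. Then H.1(a) and (3.3) give

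$$e_{i+1}\le e_i+Kh_i(e_i+\|b\|_\infty h_i)+3\eta h_i+\|b\|_\infty g_i+O(1/n).$$

Since $e_1$ and $\sum g_i$ are $O(\eta)$, Gronwall's inequality gives $\max_ie_i=O(\eta)$ for large $n$. All the paths involved are Lipschitz, so $(X^n,Y^n)$ is within $O(\eta)$ of $(\phi,\psi)$ on $[0,1]$.

Different choices of pieces give disjoint events. Each connecting step has probability at least $a$. Each step of the $i$th piece has probability at least $e^{-w(O(\eta))}$ times its value at $x_i$. By (4.1) and (4.2), the union of these events has probability at least

$$\exp\{-n[J_x(\phi,\psi)+O(\eta)+2w(O(\eta))]\}.$$

Letting $\eta\to0$ completes the proofs of Theorems 2.1(a) and 2.2. The last assertion of Theorem 2.2 is the contraction principle. ∎

## 5. The case in which Hypothesis H.2 fails

This section proves Theorem 2.1(b). We construct three tilted chains whose product grows at different rates along two sequences of times.

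For each $z$ fix a geodesic from $o$ to $z$, and let $U(z)$ be the value of $\sigma_{x_*}$ on it. Consider the condition

$$\sup_\gamma|\sigma_x(\gamma)-U(\gamma_N)+U(\gamma_0)|=o(n)\quad\text{for all }x\text{ and }\lambda, \tag{5.1}$$

where $\gamma$ ranges over the same paths as in (2.2).

*Step 1: (5.1) implies H.2.* Let $\tau$ be the first positive time at which the chain $p^{x_*}$ is at $o$, and choose $s>0$ with $E_oe^{s\tau}<\infty$. Following a geodesic from $o$ to $z$ shows that $E_ze^{s\tau}\le a^{-|z|}E_oe^{s\tau}$. Hence there is $C$ with $P_z\{\tau\le Cn\}\ge1/2$ for $z\in B_n$. For each such $z$, some $N\le Cn$ therefore satisfies $(p^{x_*})^N(z,o)\ge1/(2Cn)$.

Apply Lemma B.1 to $T=e^{-\varepsilon}p^{x_*}$, and reverse the quasi-geodesics using (5.1). This gives

$$\frac{e^{-\varepsilon Cn}}{2Cn}\le e^{\varepsilon Cn}G_\lambda(z,o)\le e^{\varepsilon Cn+o(n)}e^{-U(z)}G(o,z).$$

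Since $\sum_zG(o,z)<\infty$ and $\varepsilon$ is arbitrary, $\Sigma_n=\sum_{z\in B_n}e^{U(z)}$ satisfies $\log\Sigma_n=o(n)$. The measure

$$\pi(z)\propto\frac{e^{U(z)}}{(1+|z|)^2\,\Sigma_{|z|}}$$

is finite, and $\log\pi-U=o(n)$ uniformly on $B_n$. Thus H.2 holds.

*Step 2: three tilted chains.* By Step 1, (5.1) fails for some $x_1$ and $\lambda$. Reversing paths if necessary, we find $\kappa>0$, integers $n_k\to\infty$, and $\lambda$-quasi-geodesics $\gamma^{k,2}$ with endpoints in $B_{n_k}$ on which

$$\sigma_{x_1}(\gamma)-U(\gamma_N)+U(\gamma_0)\ge2\kappa n_k.$$

Let $\gamma^{k,1}$ be the chosen geodesic to the initial point of $\gamma^{k,2}$, and let $\gamma^{k,3}$ be the reverse of the chosen geodesic to its final point. With $\xi_1=\xi_3=x_*$ and $\xi_2=x_1$, we have

$$\sum_{i=1}^3\sigma_{\xi_i}(\gamma^{k,i})\ge2\kappa n_k. \tag{5.2}$$

Each of these paths has length at most $2\lambda n_k$ and lies in the ball of radius $R_k=3\lambda n_k$. If every $p^x$ is reversible, $\sigma_x$ depends only on the endpoints, and we take $\gamma^{k,2}$ to be a geodesic too.

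Take $a$ from H.1(b) for a compact neighborhood of the segment $[x_*,x_1]$. From now on $C$ denotes constants depending only on $a$ and $\lambda$. Pass to a subsequence, chosen recursively, such that

$$r_1=1,\qquad n_k\ge k\,\#B_{r_k},\qquad r_{k+1}=\lceil(k+1)R_k\rceil.$$

Fix $i$, and suppress it in the notation where convenient. Call an edge of $\gamma^{k,i}$ *open*, in both directions, if its endpoints lie outside $B_{r_k}$. Let $A$ be the set of endpoints of open edges, over all $k$, and declare the loops at points of $A$ open as well. The part of $A$ coming from index $k$ lies in the shell $r_k<|z|\le R_k$. Put

$$c(z,z')=\sqrt{p^{\xi_i}(z,z')\,p^{\xi_i}(z',z)}\ \text{ on open edges},\qquad c(z)=\sum_{z'}c(z,z')\in[a,3]\ \text{ for }z\in A.$$

For a large $M$, to be chosen later, let $W=-\log c$ on $A$ and $W=-M$ off $A$. Define

$$V_i(z,z')=W(z')-M\,1\{z,z'\in A,\ (z,z')\text{ not open}\},\qquad T_i(z,z')=p^{\xi_i}(z,z')e^{V_i(z,z')}.$$

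The function $V_i$ is bounded and even. If the paths are geodesics, the indicator vanishes on all edges.

*Step 3: slow growth at the times $r_{k+1}$.* At each vertex of $\gamma^{k,i}$, let $g_k$ be half the value of $\sigma_{\xi_i}$ on the initial segment ending there. Because the path is a quasi-geodesic, $g_k$ is $C$-Lipschitz for the graph distance. Extend it to $\mathcal S$ with the same constant and subtract its value at $o$, so that $|g_k(z)|\le C|z|$.

Let $g=g_k$ on the part of $A$ in the $k$th shell. Points $z,z'$ of different shells satisfy $|z|+|z'|\le3\operatorname{dist}(z,z')$. Hence $g$ is $C$-Lipschitz on $A$, and we extend it to $\mathcal S$. On open edges,

$$p^{\xi_i}(z,z')=c(z,z')\,e^{g(z')-g(z)}. \tag{5.3}$$

Fix $k$. Truncate $g$ at $\pm CR_k$, which leaves it unchanged on the part of $A$ in the first $k$ shells. With this truncated $g$, put

$$h=c\,e^{-g}\ \text{ on }A,\qquad h=e^{-g+M/2}\ \text{ off }A.$$

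Let $z\in B_{r_{k+1}}$. If $z\in A$, then by (5.3) the open edges contribute exactly $h(z)$ to $T_ih(z)$. Every edge that is not open, whether or not its endpoints are in $A$, contributes at most $Ce^{-M/2}p^{\xi_i}(z,z')h(z)$. Therefore

$$T_ih\le(1+Ce^{-M/2})h\quad\text{on }B_{r_{k+1}}.$$

Moreover, $|\log h|\le CR_k+M=o(r_{k+1})$. It follows that, whenever $N_1+N_2+N_3=n=r_{k+1}$,

$$\frac1n\log(T_1^{N_1}T_2^{N_2}T_3^{N_3}1)(o)\le Ce^{-M/2}+o(1). \tag{5.4}$$

*Step 4: fast growth at times of order $n_k$.* Cut $\gamma^{k,i}$ into blocks of $\ell\ge2$ edges and a remainder. At most $2\,\#B_{r_k}=o(n_k)$ blocks contain an edge that is not open. We traverse these blocks and the remainder directly, which changes the estimates below by a factor $e^{o(n_k)}$.

Consider any other block $(u_0,\dots,u_\ell)$, and the reversible walk $Q(z,z')=c(z,z')/c(z)$ on open edges. Its conductances lie in $[a,1]$. It moves from $u_0$ to $u_1$ with probability at least $a/3$. From $u_1$ it reaches $u_\ell$ before $u_0$ with probability at least $a/\ell$, and its expected time to reach $\{u_0,u_\ell\}$ is at most $3\ell/a$. By Markov's inequality, there is $t\le C\ell^2$ with $Q^t(u_0,u_\ell)\ge1/(C\ell^3)$.

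By (5.3), with the untruncated $g$, open edges satisfy

$$T_i(z,z')=Q(z,z')\,\frac{c(z)}{c(z')}\,e^{g(z')-g(z)}.$$

Hence

$$T_i^t(u_0,u_\ell)\ge\frac1{C\ell^3}\exp\{\tfrac12\sigma_{\xi_i}(u_0,\dots,u_\ell)\}.$$

Multiply over the blocks of the three paths and use (5.2). We obtain integers $N_{k,i}$, whose sum $m_k$ satisfies $m_k\le C\ell n_k$, such that

$$(T_1^{N_{k,1}}T_2^{N_{k,2}}T_3^{N_{k,3}}1)(o)\ge\exp\Big\{\kappa n_k-Cn_k\frac{\log(C\ell^3)}{\ell}-o(n_k)\Big\}.$$

By (5.2), $m_k\to\infty$. Fix $\ell$ so large that the right side exceeds $e^{\kappa n_k/2}$ for large $k$. There is then $\kappa'>0$, independent of $M$, such that

$$\frac1{m_k}\log(T_1^{N_{k,1}}T_2^{N_{k,2}}T_3^{N_{k,3}}1)(o)\ge3\kappa'\quad\text{for large }k. \tag{5.5}$$

Now fix $M$ so that $Ce^{-M/2}\le\kappa'$ in (5.4). Along a subsequence, $N_{k,i}/m_k\to s_i$ for $i=1,2,3$.

*Step 5: the update.* Divide $[0,1]$ into consecutive intervals of lengths $s_1,s_2,s_3$. Let $\chi_1,\chi_2,\chi_3$ be a smooth partition of unity on $\mathbb R$, constant outside a compact set. We require that on $[0,1]$ it agree with the indicators of these intervals, except on finitely many intervals of total length $\eta$. Put $\xi(t)=\sum_i\chi_i(t)\xi_i$ and

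$$b\big((x,t,y),z,z'\big)=\Big(\dot\xi(t),\ 1,\ \sum_i\chi_i(t)V_i(z,z')\Big).$$

This update is bounded, Lipschitz, and even, and it has $b_2=0$ in the reversible case. Start the recursion at $(\xi(0),0,0)$. At step $j$ the first component is $\xi(j/n)+O(1/n)$.

Let $y^n$ be the last coordinate of $X^n(1)$, and expand $Ee^{ny^n}$ as a sum over noise paths. At all but $\eta n+o(n)$ steps, the weight of a step is the corresponding entry of $T_i$ times $e^{o(1)}$. At the remaining steps the two weights differ by a bounded factor. For small $\eta$, (5.4) and (5.5) thus give

$$\liminf_n\frac1n\log Ee^{ny^n}\le\tfrac32\kappa'<\tfrac52\kappa'\le\limsup_n\frac1n\log Ee^{ny^n}.$$

The paths $X^n$ lie in a compact set, so any rate function for them would be good. Varadhan's lemma would then force this sequence to converge. ∎

## 6. The case of a single queue

Let $\mathcal S=\{0,1,\dots\}$ and $o=0$. The queue goes up with probability $u(x)$, and otherwise goes down, or stays put if it is empty. Assume that $u:\mathbb R\to(0,1/2)$ is continuous and strictly decreasing. Take

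$$b(x,z,z')=1\{z'>0\}-\rho,\qquad 0<\rho<1.$$

This algorithm throttles arrivals while the server is busy, aiming at utilization $\rho$. Every fixed $x$ chain is reversible and geometrically ergodic. Hypothesis H.3 holds with $R=2$, while H.2 fails.

We compute the cost of $\phi(t)=x+(1-\rho)t$, along which the server is busy almost all the time. Let

$$H(x,\theta)=\log\big(u(x)e^\theta+(1-u(x))e^{-\theta}\big),$$

and let $H^*(x,\cdot)$ be its transform. For $q>0$ the local model is a free walk, so $L_q(x,1-\rho,v)=H^*(x,v)$. For $q<0$ it is empty.

For $q=0$, counting excursions away from $0$ gives

$$\Lambda(x,\alpha)\ge\alpha(1-\rho)+\log\big(2\sqrt{u(1-u)}\big).$$

Equality holds for large $\alpha$, because $e^{-\alpha(1-\rho)}T_{x,\alpha}$ is then diagonally similar to a symmetric matrix with row sums at most $2\sqrt{u(1-u)}$. Hence $L(x,1-\rho)=H^*(x,0)$. Since $\dot\psi=0$ almost everywhere on $\{\psi=0\}$, Theorem 2.2 gives

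$$I_x(\phi)=\inf\Big\{\int_0^1H^*(\phi,\dot\psi)\,dt:\ \psi(0)=0,\ \psi\ge0\Big\}.$$

Let $\bar\theta$ minimize $\int_0^1H(\phi(t),\theta)\,dt$. It is positive because $u<1/2$. Every admissible $\psi$ therefore costs at least

$$\bar\theta\psi(1)-\int_0^1H(\phi,\bar\theta)\,dt\ \ge\ -\int_0^1H(\phi,\bar\theta)\,dt.$$

Equality holds for $\dot\psi(t)=\partial_\theta H(\phi(t),\bar\theta)$. This function is decreasing and has integral zero, so the resulting $\psi$ is admissible. We conclude that

$$I_x(\phi)=-\min_\theta\int_0^1H(\phi(t),\theta)\,dt\ <\ -\int_0^1\min_\theta H(\phi(t),\theta)\,dt=\bar I_x(\phi).$$

The inequality is strict because the pointwise minimizer $\frac12\log((1-u)/u)$ varies along $\phi$. The queue builds up while arrivals are frequent and drains after they have been throttled. The averaged action misses this, and so underestimates the probability by an exponential factor.

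## Appendix A. A representation formula

Fix $x$ and a nonempty local model. A *cycle law* is a probability measure $Q$ on the cycles of some length $N$. Its *velocity* and *cost* are

$$\frac1NE_Q(B^x,D),\qquad \frac1N\sum_\omega Q(\omega)\log\frac{Q(\omega)}{p_q^x(\omega)}.$$

**Lemma A.1.** *$L_q(x,\beta,v)$ is the limit, as $\eta\downarrow0$, of the infimum of the costs of cycle laws whose velocity is within $\eta$ of $(\beta,v)$. Under H.1 alone the same holds for $L(x,\beta)$, with paths from $o$ to $o$ as cycles and with $D$ omitted.*

*Proof.* Call the limit $\tilde L$. It is nonnegative, lower semicontinuous, and not identically infinite.

Concatenating $j_1$ independent cycles of one law with $j_2$ of another gives a cycle law. Its velocity and cost are the averages of the original ones, with weights proportional to $j_1N_1$ and $j_2N_2$. Hence $\tilde L$ is convex.

By the variational formula for relative entropy, applied for each $N$, the transform of $\tilde L$ is (2.3), or (2.1) in the second case. The lemma follows by convex duality. ∎

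## Appendix B. Loop erasure

Let $\mathcal E$ be symmetric. Let $T$ be a nonnegative matrix supported on $\mathcal E$, with entries on $\mathcal E$ at least some $t_0\in(0,1]$. Assume that $G=\sum_{N\ge0}T^N$ has finite entries, and let $G_A$ be the same sum restricted to paths in $A$.

The loop erasure of a path is obtained by deleting its loops in the order in which they form. Decomposing at last visits shows that the paths whose loop erasure is $\gamma$ have total weight $T(\gamma)F(\gamma)$, where

$$F(\gamma)=\prod_{j=0}^NG_{\mathcal S\setminus\{\gamma_0,\dots,\gamma_{j-1}\}}(\gamma_j,\gamma_j);$$

see [12, Chapter 9]. Decomposing at the first visit to $y$ gives

$$G_{A\setminus\{y\}}(z,z')=G_A(z,z')-\frac{G_A(z,y)\,G_A(y,z')}{G_A(y,y)}.$$

The factors of $F(\gamma)$ are therefore the pivots in Gaussian elimination of the matrix $(G(\gamma_i,\gamma_j))_{i,j}$. So $F(\gamma)$ is the determinant of that matrix, and $F(\gamma^*)=F(\gamma)$.

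Let $G_\lambda(z,z')$ be the sum of $T(\gamma)F(\gamma)$ over $\lambda$-quasi-geodesics from $z$ to $z'$. Clearly $G_\lambda\le G$.

**Lemma B.1.** *For every $\varepsilon>0$ there is $\lambda$, depending only on $\varepsilon$ and $t_0$, such that $T^N(z,z')\le e^{\varepsilon N}G_\lambda(z,z')$ for all $N$, $z$, and $z'$.*

*Proof.* Let $\lambda>1$, and let $\omega$ be a path of $N$ steps from $z$ to $z'$. We insert steps into $\omega$ to obtain a path $\omega'$ whose loop erasure is a $\lambda$-quasi-geodesic.

We keep an output path, initially the point $z$, and a list of pending steps, initially those of $\omega$. Before each pending step is executed, the loop erasure of the output will be a $\lambda$-quasi-geodesic.

Execute the first pending step by appending it to the output. If the new loop erasure $(\gamma_0,\dots,\gamma_k)$ is a $\lambda$-quasi-geodesic, continue. If it is not, then $\gamma_k$ has just been added, and some $i<k$ satisfies

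$$k-i>\lambda\operatorname{dist}(\gamma_i,\gamma_k).$$

Take a shortest path from $\gamma_k$ to the set $\{\gamma_0,\dots,\gamma_i\}$. Its length $l$ satisfies $1\le l<(k-i)/\lambda$. Append this path to the output, and put its reverse at the front of the pending list.

The appended path meets $\{\gamma_0,\dots,\gamma_i\}$ only at its endpoint. The loop erasure therefore becomes an initial segment of $(\gamma_0,\dots,\gamma_i)$. It is again a $\lambda$-quasi-geodesic, and it has lost more than $\lambda l$ steps.

At any stage, let $P$ be the number of pending steps executed so far, and let $\Sigma$ be the sum of the lengths $l$ used so far. Each executed step lengthens the loop erasure by at most one. Hence

$$\lambda\Sigma\le P\le N+\Sigma.$$

So the procedure terminates, with $\Sigma\le N/(\lambda-1)$. Its output $\omega'$ runs from $z$ to $z'$ and consists of the steps of $\omega$ together with $2\Sigma$ inserted steps.

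It follows that $T(\omega)\le t_0^{-2\Sigma}T(\omega')$. Also, $\omega$ is determined by $\omega'$ and the positions of the inserted steps, so a given $\omega'$ arises from at most $\binom{N+2\Sigma}{2\Sigma}$ paths of length $N$. For large $\lambda$, the product of these two factors is at most $e^{\varepsilon N}$. Summing over $\omega$ completes the proof. ∎
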